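# Identifiability of Deep Discrete Encoders: One Short Proof for the Strict and Generic Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Discrete Encoders (DDEs) are generative models with several layers of binary latent variables and arbitrary response types. Lee and Gu proved that they are identifiable under a pure-children condition, and generically identifiable under a matching condition. Their proofs discretize the responses, apply Kruskal's theorem, and recover the latent coordinates by two separate combinatorial arguments. We give one short proof of both theorems that needs none of these steps. The mixture components are the only product probability measures in a linear space determined by the observed distribution. The bijection between two labelings of these components is affine, so it is a symmetry of the cube. The strict theorem is proved from first principles. The generic theorem uses one outside fact: a nonzero analytic function vanishes only on a null set.

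## 1 Introduction

The latent variables of a deep generative model can be interpreted only if the observed distribution determines them. Lee and Gu (2025a) established such a guarantee for *Deep Discrete Encoders* (DDEs), in which layers of binary variables generate binary, count, continuous or other responses. Their main result covers both the coefficients and the unknown graphs between layers.

**Theorem (informal version of Theorems 1 and 2).** *Three pure children for every latent variable make a DDE identifiable, up to reordering within layers. For almost all parameter values, it suffices that each latent layer has two disjoint matchings into the layer below and that each latent variable has a further child outside them.*

A layer of $K$ binary variables produces a mixture with $2^K$ components. A proof must recover these components, and must then reduce their $(2^K)!$ possible labelings to the $K!$ orderings of the variables. This paper shortens both steps.

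*For the components*, we work directly with measures. A dimension count puts the components of any competing model in the span of the true ones, and that span contains no other product probability measures.

*For the labels*, we compare the linear predictors of the two models as vectors. They satisfy
$$b+W\,T(x)=\tilde b+\tilde W x,\qquad x\in\{0,1\}^K,$$
where $T$ is the unknown relabeling. The hypotheses give $W$ full column rank, always in the strict case and almost always in the generic case. Hence $T$ is affine, and it can only permute and flip coordinates. The graph needs no separate argument, because it is the support of $W$.

**Organization.** Section 2 describes the model and earlier proofs. Section 3 states the theorems and compares the arguments, and Section 4 concludes. The Supplement that follows the references contains the complete proof.

## 2 Deep Discrete Encoders

**Notation.** Write $[K]=\{1,\dots,K\}$, and let $W_I$ consist of the rows of a matrix $W$ indexed by $I$. Linear independence of probability measures refers to the vector space of finite signed measures.

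### 2.1 Model Definition

Fix the depth $D$ and the widths $K^{(0)}=J,K^{(1)},\dots,K^{(D)}$. The observed layer is $A^{(0)}=Y=(Y_1,\dots,Y_J)$, and the latent layers are $A^{(d)}\in\{0,1\}^{K^{(d)}}$ for $d\in[D]$. The top variables $A^{(D)}_k$ are independent Bernoulli$(p_k)$.

Each lower layer is drawn from the one above it. Given $A^{(d)}=\alpha$, the coordinates of $A^{(d-1)}$ are independent, with linear predictors
$$\eta=b^{(d)}+W^{(d)}\alpha .$$
For $d\ge2$, coordinate $j$ is Bernoulli with mean $g_{\rm logistic}(\eta_j)=1/(1+e^{-\eta_j})$. For $d=1$, the response $Y_j$ has law $F_j(\eta_j,\gamma_j)$ on a measurable space $\mathcal Y_j$. Here $F_j$ is a known parametric family composed with its known link. The dispersion $\gamma_j>0$ is omitted if the family has none.

The parameter is $\Theta=(p,\{b^{(d)},W^{(d)}\}_{d},\gamma)$; Lee and Gu write $\mathbf B^{(d)}$ for $[\,b^{(d)},W^{(d)}\,]$. The graph $G^{(d)}$ is the support of $W^{(d)}$, and $\mathcal G=\{G^{(d)}\}_d$. Thus $j$ is a *child* of $k$ if $w^{(d)}_{jk}\ne0$. It is a *pure child* if this is the only nonzero entry in row $j$.

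### 2.2 Connections with Existing Proofs

The usual approach to such models follows Allman, Matias and Rhodes (2009): group the responses into three blocks and apply the theorem of Kruskal (1977). Lee and Gu (2025a) take this route, drawing on Lee and Gu (2024). Later work on related models does the same. After applying Kruskal's theorem, Feldman and Gu (2026) recover the coordinates from pure children, while Lee and Gu (2025b) and Zhang, Wang and Gu (2026) use a non-nesting condition on the graph. For additive predictors, the last paper builds on Lee and Gu (2025a). Gu (2025) instead uses tensor unfoldings to identify the graph when each latent variable has two pure children.

Our ingredients have the following precedents.

- The induction over layers comes from Gu and Dunson (2023) and Lee and Gu (2025a). The Kronecker product for pure children, and the test of a determinant at a parameter with pure children, also come from this line of work.
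- Lemma 1 is a version for measures of a known special case of Kruskal's theorem; see Leurgans, Ross and Abel (1993). Its proof adapts the idea of finding the rank-one elements in the span of a tensor's slices, as in Jiang and Sidiropoulos (2004).
- Lemma 2 rests on the classical description of the affine symmetries of a cube. Related uniqueness arguments appear in finite-alphabet source separation (Talwar, Viberg and Paulraj, 1996; Behr and Munk, 2017). Gu, Huang and Xu (2026) use the same geometry to factor a mean matrix with binary features.

The contribution here is the short proof that results from combining these ideas. To our knowledge, it has not been given before.

## 3 Theoretical Guarantees for DDEs

The first assumption defines the model class. It applies to the true parameter and to its competitors.

**Assumption 1.**

(a) Each $p_k$ lies in $(0,1)$.

(b) Every column of every $W^{(d)}$ has a positive sum.

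(c) Each map $(\eta,\gamma)\mapsto F_j(\eta,\gamma)$ is injective.

Part (b) is Lee and Gu's convention for choosing between a latent variable and its complement. Part (c) is their requirement of identifiable response families, in the form their proofs use. Their conditions of faithfulness and nonzero columns follow from (b) and the definition of $\mathcal G$.

**Definition 1 (Identifiability).** The DDE is *identifiable at* $\Theta$ if every $\tilde\Theta$ with the same widths and the same law of $Y$ arises from $\Theta$ by permuting the variables within each latent layer. The graphs of $\tilde\Theta$ may be arbitrary.

**Theorem 1 (Strict identifiability; Lee and Gu, 2025a, Theorem 1).** *Under Assumption 1, the DDE is identifiable at $\Theta$ if the following hold for every $d\in[D]$.*

**A.** *Each $A^{(d)}_k$ has two distinct pure children $j_{k,1}$ and $j_{k,2}$.*

**B.** *If $I_3$ is the set of all remaining rows of $W^{(d)}$, then $\alpha\mapsto W^{(d)}_{I_3}\alpha$ is injective on $\{0,1\}^{K^{(d)}}$.*

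A third pure child for each latent variable implies B.

For the generic result, let $\Omega(\mathcal G)$ be the set of parameters that satisfy Assumption 1 and have graphs $\mathcal G$. It is an open subset of the Euclidean space with coordinates $p$, $\gamma$, the intercepts, and the slopes on the edges of $\mathcal G$.

**Assumption 2 (Analytic densities).** Each $F_j(\eta,\gamma)$ has a density $f_j(y;\eta,\gamma)$ with respect to a fixed $\sigma$-finite measure $m_j$. For every $y$, this density is real analytic in $(\eta,\gamma)\in\mathbb R\times(0,\infty)$.

This holds when the families and links are analytic, as Lee and Gu assume.

**Theorem 2 (Generic identifiability; Lee and Gu, 2025a, Theorem 2).** *Suppose that Assumptions 1 and 2 hold, and that $\mathcal G$ satisfies the following for every $d\in[D]$.*

**C.** *There is a partition $[K^{(d-1)}]=I_1\cup I_2\cup I_3$ such that each of $I_1$ and $I_2$ has a perfect matching with layer $d$ in $G^{(d)}$, and every variable of layer $d$ has a child in $I_3$.*

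*Then the DDE is identifiable at every $\Theta\in\Omega(\mathcal G)$ outside a relatively closed set of Lebesgue measure zero.*

**Remark 1 (Range of layers).** The original statements print the range as $d\le D-1$, but the conditions are needed for all $D$ coefficient matrices. Otherwise a top variable could have just one child, a pure one. Its probability and that child's intercept and slope would then affect the model through a single number. We therefore read the range as $d\in[D]$, as Feldman and Gu (2026) do.

**Example 1 (The role of additivity).** For $K=2$, the map $T(x)=(x_1,\ x_1+x_2-2x_1x_2)$ permutes the four configurations. Uniqueness of the mixture cannot exclude this relabeling, and Lee and Gu (2025a, Section S.1.6) show that it occurs when interactions are allowed. In our proof it is excluded because it is not affine.

The table compares the two proofs. The middle column uses the numbering of Lee and Gu (2025a).

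| Task | Original proof | This proof |
|---|---|---|
| Recover the components | Discretization, Kruskal's theorem, and a separating class to return to measures | A dimension count and one marginal (Lemma 1) |
| Recover the coordinates, strict case | Counting and partitioning conditional laws (Lemma S.2, Proposition 1) | The relabeling is affine (Lemma 2) |
| Recover the coordinates, generic case | Two inductions on the subset sums of each row, then alignment of the rows (Lemma S.4) | Lemma 2 again |
| Check linear independence | A result of Lee and Gu (2024), then a perturbation in each sign orthant (Lemma S.3) | A Kronecker product and an analytic determinant (Proposition 2) |

## 4 Discussion

Both theorems follow from one statement about a single layer, Proposition 1. Pure children and matchings are two ways of checking its hypothesis.

The proof also gives slightly more than the original statements. It needs no metric on the sample spaces, Theorem 1 needs no densities, and the identifiable parameters in Theorem 2 contain an open set of full measure. It does rely on additive predictors, so it does not replace the arguments for models with interactions. Lee and Gu's consistency theorem takes identifiability as a hypothesis and is not revisited here.

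# Supplement

## S.1 Proof of Theorems

We quote one result, and only for Theorem 2.

**Fact (Mityagin, 2020).** *If a real analytic function on a connected open subset of $\mathbb R^n$ is not identically zero, then its zero set has Lebesgue measure zero.*

### S.1.1 Identifiability with One Latent Layer

A *one-layer model* has a latent vector $A\in\{0,1\}^K$ with an arbitrary law $\pi$. Given $A=\alpha$, the responses are independent with
$$Y_j\sim F_j\big((b+W\alpha)_j,\gamma_j\big),\qquad j\in[J],$$
where each $F_j$ is injective.

A *block* is a list $I=(j_1,\dots,j_K)$ of distinct indices in $[J]$. Call it *regular* if $W_I$ is invertible and the $2^K$ laws of $Y_I$ given $A=\alpha$ are linearly independent.

**Proposition 1.** *Consider a one-layer model with all $\pi_\alpha>0$ that satisfies*

$(\ast)$ *there is a partition $[J]=I_1\cup I_2\cup I_3$ in which $I_1,I_2$ are regular blocks and $\alpha\mapsto W_{I_3}\alpha$ is injective on $\{0,1\}^K$.*

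*Let $(\tilde\pi,\tilde b,\tilde W,\tilde\gamma)$, with the same $K$, give the same law of $Y$. If $W$ and $\tilde W$ have positive column sums, then the two parameters agree after a permutation of the latent variables.*

Given a graph $G$, let $\Lambda(G)$ be the set of all $\theta=(b,W,\gamma)$ for which $W$ vanishes off the edges of $G$. Slopes on the edges may be zero, and there is no sign constraint. Thus $\Lambda(G)$ is open and connected in its free coordinates.

**Proposition 2.** *Let $I=(j_1,\dots,j_K)$ be a block.*

*(a) If $W_I$ is diagonal and invertible, then $I$ is regular.*

*(b) If Assumption 2 holds and every $(j_k,k)$ is an edge of $G$, then $I$ is regular outside a closed null subset of $\Lambda(G)$.*

### S.1.2 Proof of Theorems 1 and 2

Each pair $(A^{(d-1)},A^{(d)})$ forms a one-layer model. Its latent law is positive, because the $p_k$ and all logistic probabilities lie in $(0,1)$. For $d\ge2$, its response family is the logistic Bernoulli family, which is injective and analytic.

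We first show that *the DDE is identifiable at $\Theta$ if all $D$ pairs satisfy $(\ast)$*. Let $\tilde\Theta$ give the same law of $A^{(0)}=Y$. Suppose that the two laws of $A^{(d-1)}$ agree. By Proposition 1, we can reorder layer $d$ of $\tilde\Theta$ so that $b^{(d)}$, $W^{(d)}$ and the law of $A^{(d)}$ agree, as does $\gamma$ when $d=1$. This reordering only permutes the rows of the next coefficient matrix, so its column sums stay positive. Induction identifies all coefficients, their supports, and finally $p_k=\mathbb P(A^{(D)}_k=1)$.

*Proof of Theorem 1.* In each layer, take $I_a=(j_{k,a})_k$ for $a=1,2$. By A, these blocks are disjoint and $W_{I_1},W_{I_2}$ are diagonal and invertible. Proposition 2(a) and condition B give $(\ast)$. ∎

*Proof of Theorem 2.* Fix a layer, and order $I_1$ and $I_2$ by their matchings. By Proposition 2(b), both are regular outside a closed null subset of $\Lambda(G^{(d)})$.

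For $\alpha\neq\alpha'$, choose $k$ with $\alpha_k\ne\alpha'_k$ and a child $j\in I_3$ of $k$. The equation $(W(\alpha-\alpha'))_j=0$ has a nonzero coefficient on the free coordinate $w_{jk}$, so it defines a hyperplane. Off these finitely many hyperplanes, $\alpha\mapsto W_{I_3}\alpha$ is injective.

Hence $(\ast)$ holds outside a closed null subset of $\Lambda(G^{(d)})$. There are finitely many layers, and $\Omega(\mathcal G)$ is an open subset of $(0,1)^{K^{(D)}}\times\prod_d\Lambda(G^{(d)})$. The theorem follows. ∎

### S.1.3 Proof of Proposition 1

We use two lemmas, proved directly after the proposition.

**Lemma 1 (Components).** *Suppose that*
$$\sum_{i=1}^r\pi_i\,\mu_i\otimes\nu_i\otimes\rho_i=\sum_{i=1}^r\tilde\pi_i\,\tilde\mu_i\otimes\tilde\nu_i\otimes\tilde\rho_i ,$$
*where all factors are probability measures and all $\pi_i>0$. Suppose that the $\mu_i$ are linearly independent, the $\nu_i$ are linearly independent, and the $\rho_i$ are distinct. Then, after reordering, $(\tilde\pi_i,\tilde\mu_i,\tilde\nu_i,\tilde\rho_i)=(\pi_i,\mu_i,\nu_i,\rho_i)$ for all $i$.*

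**Lemma 2 (Labels).** *Let $W,\tilde W$ be $J\times K$ matrices with positive column sums, and let $W$ have rank $K$. Let $T$ be a bijection of $\{0,1\}^K$ such that*
$$b+W\,T(x)=\tilde b+\tilde Wx\qquad\text{for all }x\in\{0,1\}^K.\tag{1}$$
*Then $T(x)=(x_{\sigma(1)},\dots,x_{\sigma(K)})$ for a permutation $\sigma$. Moreover, $\tilde b=b$, and column $\sigma(k)$ of $\tilde W$ equals column $k$ of $W$.*

*Proof of Proposition 1.* Let $\mu_\alpha,\nu_\alpha,\rho_\alpha$ be the laws of $Y_{I_1},Y_{I_2},Y_{I_3}$ given $A=\alpha$. By $(\ast)$ and the injectivity of the $F_j$, Lemma 1 applies with $r=2^K$. It gives a bijection $T$ of $\{0,1\}^K$ with $\tilde\pi_x=\pi_{T(x)}$ and
$$F_j\big((\tilde b+\tilde Wx)_j,\tilde\gamma_j\big)=F_j\big((b+WT(x))_j,\gamma_j\big)\qquad\text{for all }j,x.$$
Injectivity gives $\tilde\gamma=\gamma$ and (1). Since $W_{I_1}$ is invertible, $W$ has rank $K$, and Lemma 2 finishes the proof. ∎

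*Proof of Lemma 1.* Put $\lambda_i=\nu_i\otimes\rho_i$ and $\tilde\lambda_i=\tilde\nu_i\otimes\tilde\rho_i$. The $\lambda_i$ are linearly independent, because their marginals $\nu_i$ are. Let $V$ be their span. Evaluating the first factor on an event $E$ gives
$$\sum_i\pi_i\mu_i(E)\,\lambda_i=\sum_i\tilde\pi_i\tilde\mu_i(E)\,\tilde\lambda_i.\tag{2}$$
As $E$ varies, the vectors $(\pi_i\mu_i(E))_i$ span $\mathbb R^r$, since a nonzero vector orthogonal to all of them would give a linear relation among the $\mu_i$. So the $r$-dimensional space $V$ lies in the span of the $r$ measures $\tilde\lambda_i$. These therefore form a basis of $V$.

Take one of them and write it as $\nu\otimes\rho=\sum_ic_i\,\nu_i\otimes\rho_i$. Its first marginal is $\nu=\sum_ic_i\nu_i$. Hence, for every event $S$ of the third space,
$$\sum_ic_i\big(\rho_i(S)-\rho(S)\big)\,\nu_i=0 .$$
By independence of the $\nu_i$, we have $\rho_i=\rho$ whenever $c_i\neq0$. The $\rho_i$ are distinct, so only one $c_i$ is nonzero, and comparing total masses shows that it equals $1$.

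The basis $(\tilde\lambda_i)$ is thus a reordering of $(\lambda_i)$. After reordering, (2) gives $\pi_i\mu_i=\tilde\pi_i\tilde\mu_i$. Total masses give $\pi_i=\tilde\pi_i$, and so $\mu_i=\tilde\mu_i$. ∎

*Proof of Lemma 2.* Multiplying (1) by a left inverse of $W$ shows that each coordinate $T_k$ is an affine function of $x$. An affine function with two nonzero slopes $u,v$ takes at least three values on the cube: its minimum $c$, $c+|u|$, and $c+|u|+|v|$. Since $T_k$ takes exactly the values $0$ and $1$, it equals $x_{\sigma(k)}$ or $1-x_{\sigma(k)}$ for some index $\sigma(k)$. Since $T$ is injective, every coordinate of $x$ occurs, so $\sigma$ is a permutation.

Now change $x_{\sigma(k)}$ from $0$ to $1$ in (1). Column $\sigma(k)$ of $\tilde W$ equals column $k$ of $W$ in the first case, and its negative in the second. Positive column sums exclude the second case. Setting $x=0$ then gives $\tilde b=b$. ∎

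### S.1.4 Proof of Proposition 2

Let $r=2^K$, and let $\mu_\alpha$ be the law of $Y_I$ given $A=\alpha$.

*(a)* The law of $Y_{j_k}$ depends only on $\alpha_k$, and its two possible laws differ. Choose an event $E_k$ to which they give probabilities $u_k\ne v_k$. Let $R_1,\dots,R_r$ be the rectangles whose $k$th side is either $\mathcal Y_{j_k}$ or $E_k$. In a suitable order,
$$\big[\mu_\alpha(R_i)\big]_{i,\alpha}=\bigotimes_{k=1}^K\begin{pmatrix}1&1\\u_k&v_k\end{pmatrix}.\tag{3}$$
This matrix is invertible, so the $\mu_\alpha$ are linearly independent.

*(b)* Let $q_\alpha(\cdot\,;\theta)$ be the product density of $\mu_\alpha$ with respect to $m=\bigotimes_k m_{j_k}$. For an $r$-tuple $\mathbf y=(y^1,\dots,y^r)$ of values of $Y_I$, put
$$\Delta(\mathbf y,\theta)=\det\big[q_\alpha(y^i;\theta)\big]_{i,\alpha}.$$
For each $\mathbf y$, this is analytic in $\theta\in\Lambda(G)$.

The matching lets us choose $\theta_0\in\Lambda(G)$ at which $W_I$ is the identity. By expanding the determinant, the integral of $\Delta(\cdot,\theta_0)$ over $R_1\times\dots\times R_r$ equals the determinant of (3). So $\Delta(\cdot,\theta_0)\ne0$ on a set of positive $m^{\otimes r}$-measure.

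Let $Z$ be the set of $\theta$ at which the $\mu_\alpha$ are linearly dependent, and let $Z_0$ be a countable dense subset of $Z$. For each $\theta\in Z_0$, the densities satisfy a nontrivial linear relation almost everywhere, so $\Delta(\cdot,\theta)=0$ almost everywhere. After discarding countably many null sets, we can therefore pick one $\mathbf y$ with
$$\Delta(\mathbf y,\theta_0)\ne0\qquad\text{and}\qquad\Delta(\mathbf y,\theta)=0\ \text{ for all }\theta\in Z_0 .$$
By continuity, $\Delta(\mathbf y,\cdot)$ vanishes on all of $Z$.

The analytic function $\theta\mapsto\Delta(\mathbf y,\theta)\det W_I$ is thus nonzero at $\theta_0$ and vanishes wherever $I$ is not regular. Its zero set is closed, and it is null by the Fact. ∎

**Remark 2 (Why densities are used).** The original proof of Lemma S.3 infers that probabilities of events are analytic because the densities are. This is valid for the usual exponential families, but it does not follow from Assumption 2 alone. Let $Y=(N,X)$, where $\mathbb P(N=n)=2^{-n}$ for $n\ge1$, and $X$ given $N=n$ is Bernoulli with mean $g_{\rm logistic}(2^n\eta)$. Every point mass is analytic in $\eta$. However, the difference quotient of $\mathbb P(X=1)$ at $\eta=0$ is an infinite sum of nonnegative terms that each tend to $1/4$, so it diverges. The argument in (b) needs analyticity only at fixed sample points, and so covers Assumption 2 as stated.
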